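# LADDER: ONE FEEDBACK WAIT, MINIMAX SWITCHING COST, AND THE LARGEST ALLOCATION GAIN IN TEST-TIME ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of FORTA (Anonymous, 2026) exhibits one two-regime stream on which feedback-guided allocation beats tuned anchors and fixed pools. Its certified advantage is about .005, and each switch is charged two feedback delays. We replace the router and strengthen the result in three directions. First, our guarantee holds for every sequence of target distributions and every stationary allocation procedure. A switch costs one delay, a constant multiple of the area under the procedure's learning curve, and a detection term. Second, the delay coefficient is optimal, and the total cost has minimax order for every Bernstein noise exponent. The router knows neither the exponent, the change points, nor the horizon. This removes the logarithmic overhead of earlier fast-rate tracking bounds. Third, in an explicit source-anchored construction, routed risk approaches 0 while every anchor strength and every fixed pool has risk at least about 1/2. No two-regime construction has a larger limiting advantage.

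## 1 INTRODUCTION

When the target distribution changes, a deployed classifier must wait for new labels, refit its corrections, and decide how to combine them. Each step causes errors. Adaptive allocation is worthwhile when its gain within a regime exceeds these costs.

Theorem 5.2 of Anonymous (2026), which we call the *FORTA theorem*, shows that this can happen. Two particular regimes alternate every $D$ batches, and $m=3$ labels per batch arrive with delay $d$. A discounted F1 router then satisfies

$$\limsup_{T\to\infty}\mathcal R_T\le .219737+\epsilon+\frac{\lceil W/m\rceil+H+2d}{D}. \tag{1}$$

The replay size $W$ and routing horizon $H$ depend on $\epsilon$ and are not quantified. The best per-regime anchor has risk $.225$, and the best fixed pool has risk $.30$. The theorem leaves open what happens on other streams, whether both waits are needed, and how large the advantage can be.

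We answer these questions with one router, LADDER. It runs a given allocation procedure on windows of dyadic lengths. Each window may lose only a bounded stake relative to the shorter ones. This limits the damage done by outdated labels without requiring that any change be detected.

| | FORTA theorem | This paper |
|---|---|---|
| Streams covered | one construction | every sequence of distributions |
| Delay cost per switch | $2d$ | $\max\{1,d\}$, with optimal coefficient |
| Remaining cost | unquantified $W,H$ | explicit, of minimax order |
| Limiting risk on FORTA's construction | $\le .219737$ | $\le .175$ |
| Advantage over both oracles | about $.005$ | $1/2-\epsilon$, with $1/2$ optimal |
| Anchors beaten | $\lambda\ge .02$ | all $\lambda\ge0$, and every linear head |

## 2 Related Work

**Tracking under unknown changes.** Expert tracking was introduced by Herbster & Warmuth (1998), and dyadic restarts underlie strongly adaptive learning (Daniely et al., 2015). The closest general result is RESET (Pasteris et al., 2024). It attains regret $O(\sum_j\sqrt{D_j})$ simultaneously for all segmentations with lengths $D_j$. We borrow its recursion over a dyadic tree. RESET handles adversarial losses, but its bound does not improve under low noise.

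**Fast rates.** The Bernstein condition describes the transition from $n^{-1/2}$ to $n^{-1}$ rates (Tsybakov, 2004; Bartlett & Mendelson, 2006). Koolen et al. (2016) convert second-order regret bounds into such rates, and we use their self-bounding idea. Applied to data-dependent interval guarantees (Luo & Schapire, 2015; Neuteboom, 2020), this conversion leaves a power of $\log T$ in the cost of every segment. Guarantees for adaptive windows also carry logarithmic or iterated logarithmic factors (Mazzetto & Upfal, 2023; Han et al., 2024). For tracking a mean through $J$ changes, Gafni et al. (2026) obtain $O(J\log T)$ against a lower bound $\Omega(J\log(T/J))$. To our knowledge, no earlier method attains the minimax switching order for all Bernstein exponents at once.

**Protected baselines, delay, and mixtures.** Our two-way combiner is a variant of the baseline-protecting rules of Even-Dar et al. (2008) and Sani et al. (2014). Kapralov & Panigrahy (2011) and Daniely & Mansour (2019) chain such rules across time scales. The additional property we need is a second-order term that is weighted by the baseline's current share. Running a learner on the released history to make delay additive is a standard idea in stochastic problems (Joulani et al., 2013). Foster et al. (2018) show that mixtures of logistic predictors can learn faster than proper predictors. Our construction exploits the same nonlinearity for classification error.

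## 3 Problem: Allocation on an Arbitrary Target Stream

Batches are independent, and batch $t$ consists of i.i.d. pairs $\xi=(X,Y)$ with law $P_t$. After prediction, $m\ge1$ pairs are queried uniformly. Put $\bar d=\max\{1,d\}$. Labels from batch $t$ can first be used in batch $t+\bar d$. Number the queried pairs $\xi_0,\xi_1,\dots$, so that index $i$ belongs to batch $t(i)=\lfloor i/m\rfloor+1$.

The loss $\ell(f,\xi)$ lies in $[0,1]$. Theorem 5.2 allows any such loss, and the other results use classification error. Write $R_t(f)=\mathbb E_{P_t}\ell(f,\xi)$, and let $\mathcal R_T$ be the learner's expected risk averaged over $T$ batches. For deterministic reference predictors $f_t^*$, define

$$\Delta_t(f)=R_t(f)-R_t(f_t^*),\qquad \mathcal R_T^*=\frac1T\sum_{t=1}^TR_t(f_t^*).$$

Let $\mathcal F$ be a class of predictors containing the source $f_0$. An *allocator* returns, for $0\le s<i$, a predictor $f_{s,i}\in\mathcal F$ computed from $\xi_0,\dots,\xi_{i-1}$. The index $s$ is its restart point. For example, it may fit anchored corrections and then choose the pool with the fewest errors on $\xi_s,\dots,\xi_{i-1}$.

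A *segment* is an interval of batches. A function $\psi\ge0$ is a *learning curve* on a segment if

$$\mathbb E\,\Delta_{t(i)}(f_{s,i})\le\psi(i-s)\quad\text{whenever } t(s)\text{ and }t(i)\text{ lie in that segment.}$$

For $B\ge1$ and $\beta\in(0,1]$, the stream is *$(B,\beta)$-Bernstein* if, for all $t$ and $f\in\mathcal F$,

$$\Delta_t(f)\ge0,\qquad \mathbb E_{P_t}\big(\ell(f,\xi)-\ell(f_t^*,\xi)\big)^2\le B\,\Delta_t(f)^\beta. \tag{2}$$

For $\beta=0$ we impose no condition. Every stream, with any references, is therefore $(1,0)$-Bernstein. Throughout,

$$\theta=\frac{1-\beta}{2-\beta}\in[0,\tfrac12],\qquad \Lambda(n)=\sum_{i=1}^n i^{-1/(2-\beta)}=\sum_{i=1}^n i^{\theta-1}.$$

## 4 LADDER: Routing with Bounded Stakes

A *policy* assigns to each index $i$ a distribution $G_i$ on $\mathcal F$, determined by $\xi_0,\dots,\xi_{i-1}$. Its loss at $i$ is the $G_i$-average of $\ell(f,\xi_i)$. LADDER builds one policy from many by repeating a single operation.

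### 4.1 How are two policies combined?

A *gate* takes a fallback policy $F$, a challenger $K$, a scale $\tau\ge8$, and a share $\pi\in(0,1]$. Its state $u$ starts at $\pi$. Let $x_i$ and $y_i$ be the losses of $F$ and $K$. The gate outputs $G_i$ and updates by

$$\mu_i=1-e^{-u_i},\qquad G_i=(1-\mu_i)F_i+\mu_iK_i,\qquad u_{i+1}=u_i+\mu_i\frac{x_i-y_i}{\tau}. \tag{3}$$

The product $\tau\pi$ is the gate's *stake*.

### 4.2 Allocation across windows and noise levels

Epoch $k\ge0$ consists of the indices $[2^k,2^{k+1})$. For $0\le h\le k$, split it into *level-$h$ blocks* of length $2^h$. On the block starting at $y$, the challenger $K^h$ plays $f_{y-2^h,\,i}$. It is thus restarted one block early.

Epoch $k$ has one *ladder* for each pair

$$a\in\{0,\dots,k\},\qquad \vartheta\in\Big\{\tfrac{l}{2k+2}:l=0,\dots,k+1\Big\}.$$

The ladder starts from $G^{-1}=f_0$. For $h=0,\dots,k$, let $G^h$ be the gate with fallback $G^{h-1}$, challenger $K^h$, share $1$, and scale

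$$\tau_h=16\cdot2^{a+\vartheta h}.$$

This gate is reset on every level-$h$ block. The ladder's output is $G^k$.

Next, order the ladders by nonincreasing top scale $\tau_k$. Start from $f_0$ and add them one at a time. Each ladder challenges the policy built so far, through a gate with its own scale $\tau_k$ and share $(a+1)^{-2}$. These outer gates run for the whole epoch. Call the final policy $G$, with $G_0=f_0$.

### 4.3 Deployment after one wait

In batch $t+\bar d$, draw an index $i$ uniformly from batch $t$ and predict with a draw from $G_i$. Use the source in the first $\bar d$ batches. If the allocator returns pools of source-anchored corrections, every deployed predictor is such a pool.

The label of $\xi_i$ evaluates predictors trained on labels up to $i-1$, whether or not they have been deployed. Training and evaluation therefore share one wait. At index $i$, the router uses $O(\log i)$ allocator calls and $O(\log^3i)$ scalar updates.

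## 5 Analysis: Switching Costs and Allocation Gains

We first bound from below what any learner pays for a switch. We then show that LADDER attains this cost. Finally, we determine how much allocation can gain in return.

### 5.1 WHAT EVERY ROUTER MUST PAY

Define $\Gamma=\sum_{t=1}^D(mt)^{-1/(2-\beta)}$.

**Theorem 5.1** (Unavoidable cost of a switch). *There is a class $\mathcal F$ of two binary classifiers with the following property. Let $\beta\in[0,1]$, $D\ge\max\{36,2\bar d\}$, and $T=JD$. For every learner, some $(2,\beta)$-Bernstein stream with at most $J$ changes and Bayes references $f_t^*\in\mathcal F$ satisfies*

$$\mathcal R_T-\mathcal R_T^*\ge\frac1D\max\Big\{\bar d\Big(1-\frac{\bar d}{D}\Big),\ \frac{\Gamma}{500}\Big\}. \tag{4}$$

At $\beta=1$, the term $\Gamma$ is the logarithmic cost familiar from quickest detection (Lorden, 1971). The bound is uniform in $\beta$. Appendix A.1 gives the proof.

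### 5.2 WHY ONE WAIT SUFFICES ON EVERY STREAM

**Theorem 5.2** (Learning and allocation on arbitrary streams). *Run LADDER with any allocator on a $(B,\beta)$-Bernstein stream, where $\beta\in[0,1]$. Take any $T$ and any partition of the first $T$ batches into segments, with lengths $D_j$ and learning curves $\psi_j$. Then*

$$\begin{aligned}T(\mathcal R_T-\mathcal R_T^*)\le{}&\bar d\Big(1+\sum_{t<T}\mathrm{TV}(P_t,P_{t+1})\Big)\\&+\frac1m\sum_j\sum_{n=1}^{mD_j}\Big(5\psi_j(n)+C_B\,n^{-1/(2-\beta)}\Big),\end{aligned} \tag{5}$$

*where $C_B=O(B\log\log(4B))$ depends only on $B$. If $P_t$ is constant on each segment, the first term is at most $\bar d$ per segment.*

The router uses none of $T,B,\beta,\psi_j$, or the partition. The sum of the $\psi_j(n)$ is the guarantee that the allocator would have if it were told where to restart.

**Corollary 5.3** (Minimax switching cost). *In the setting of Theorem 5.1, LADDER with empirical risk minimization satisfies*

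$$\mathcal R_T-\mathcal R_T^*\le\Big(1+\frac1J\Big)\frac{\bar d+C(1+\Gamma)}{D}$$

*for an absolute constant $C$. The minimax excess risk is therefore $\Theta((\bar d+\Gamma)/D)$, uniformly in $m,d,D,J,\beta$.*

For fixed $\beta<1$, this rate is $\bar d/D+(mD)^{-1/(2-\beta)}$, with no logarithm. For $\beta=1$, it is $\bar d/D+\log D/(mD)$. When $J\to\infty$ and $1+\Gamma\ll d\ll D$, both bounds equal $(1+o(1))\,d/D$. The optimal number of feedback waits is exactly one.

**Where the logarithm is saved.** A block that meets a change loses at most its stake. Stakes grow no faster than the square root of the block length, so the charges from long blocks form a geometric series. On a block inside a segment, the gate competes with its challenger however poor the fallback is. No union bound over restart times is needed. Appendix A.2 gives the proofs.

### 5.3 HOW MUCH ALLOCATION CAN GAIN

We now use FORTA's correction set. Given features $Z$, source weight $w_0$, and source second moment $A\succ0$, the correction of strength $\lambda$ in regime $r$ is $\sigma(w^\top z)$, where $w$ minimizes

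$$\mathbb E_r\big[\log(1+e^{w^\top Z})-Yw^\top Z\big]+\frac\lambda2(w-w_0)^\top A(w-w_0). \tag{6}$$

The three candidates are the source and the corrections of strengths $.02$ and $3$. A *pool* averages their probabilities with simplex weights $q$ and predicts 1 when the average is at least $1/2$. The oracle $R^*_{\rm scalar}$ chooses the best strength in each regime. The oracle $R^*_{\rm fixed}$ chooses the best single $q$ for both regimes, with candidates optimized in each. Both average the two regimes equally.

**Theorem 5.4** (Largest allocation advantage). *For every $\epsilon>0$, there are a well-specified one-dimensional source, two regimes differing in both $P(Z)$ and $P(Y\mid Z)$, and constants $c,C>0$ such that the following hold.*

1. *In each regime some pool is Bayes optimal. The average Bayes risk is $U\le\epsilon$.*
2. *Every linear head $\sigma(wz)$ has risk at least $1/2-\epsilon$ in each regime. Hence $R^*_{\rm scalar}\ge1/2-\epsilon$ even over $\lambda\in[0,\infty]$. Also $R^*_{\rm fixed}\ge1/2-\epsilon$.*
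3. *Let the regimes alternate every $D$ batches. Fit both corrections to the latest $W\le\infty$ labels by the empirical version of (6). Let the allocator choose the pool with the fewest errors since its restart. For all $m,d,D,W$, LADDER satisfies*

$$\limsup_{T\to\infty}\mathcal R_T\le U+Ce^{-cW}+\frac{\bar d+C\log(2mD)/m}{D}, \tag{7}$$

*while every fixed pool of these learned candidates has long-run risk at least $1/2-\epsilon-Ce^{-cW}$.*

*Conversely, for any two regimes, stationary routing among pools improves on $R^*_{\rm fixed}$ by at most $1/2$.*

The two regimes have the same anchored objective. Refitting a linear head therefore cannot respond to the switch, and the whole gain comes from allocation. Appendix A.3 gives the construction, which needs no computer certificate.

The general theorem also improves (1) on its own example, where the corrections must be relearned after each switch.

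**Corollary 5.5** (The FORTA construction). *On the stream of the FORTA theorem, let the allocator fit both corrections, and then the pool with the fewest errors, to the labels since its restart. For an absolute constant $C$ and all $m,d,D$, LADDER satisfies*

$$\limsup_{T\to\infty}\mathcal R_T\le .175+\frac{\bar d}{D}+\frac{C}{\sqrt{mD}}.$$

Appendix A.4 proves the corollary.

## 6 Conclusion

An unknown regime switch costs one feedback wait and a statistical term, and one router attains the minimax order of this cost at every Bernstein exponent. The gain from allocating three source-anchored candidates can approach $1/2$, which is the maximum for two regimes.

These guarantees concern LADDER and make no claim about the discounted F1 router. LADDER must store queried inputs so that it can evaluate newly fitted predictors. The bounds hold in expectation, their constants are not optimized, and the fast rates require one pair $(B,\beta)$ that is valid along the whole stream.

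## REFERENCES

Anonymous. FORTA: Feedback-guided predictive distribution correction for heterogeneous test-time adaptation. Submission to ICLR 2027, 2026.

P. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 2006.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: Achieving the best of both worlds. In *ALT*, 2019.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. In *ICML*, 2026. arXiv:2602.11406.

E. Han, C. Huang, and K. Wang. Model assessment and selection under temporal distribution shift. arXiv:2402.08672, 2024.

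M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NeurIPS*, 2011.

W. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NeurIPS*, 2016.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.

H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. In *COLT*, 2015.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. In *NeurIPS*, 2023.

T. Neuteboom. Modifying Squint for prediction with expert advice in a changing environment. Bachelor thesis, Leiden University, 2020. arXiv:2209.06826.

S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

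A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NeurIPS*, 2014.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

## A Proofs and Supporting Analysis

### A.1 Proof of Theorem 5.1: delay and detection

Take inputs $\{x_0,x_1\}$ and classifiers $f_y(x_0)=0$, $f_y(x_1)=y$, for $y\in\{0,1\}$. Divide time into $J$ periods of $D$ batches. In each period the Bayes rule flips exactly once, at a random position drawn independently of the other periods. It suffices to bound the expected excess risk under this prior. The input marginal never changes, so unlabeled inputs carry no information.

**Delay.** Let $X=x_1$ always, with a deterministic label. Condition (2) holds for every $\beta$. Let the first flipped batch $\kappa$ be uniform on $\{1,\dots,D\}$.

At position $t$ of the period, all values $\kappa>t-\bar d$ give the same law of available observations. Of these values, $\min\{t,\bar d\}$ have already flipped and $D-t$ have not. The error is therefore at least $\min\{t,\bar d,D-t\}/D$. The total over the period is at least

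$$\frac1D\sum_{t=1}^D\min\{t,\bar d,D-t\}=\frac1D\sum_{x=1}^{\bar d}(D-2x+1)=\bar d\Big(1-\frac{\bar d}D\Big).$$

**Detection.** With $1/0=\infty$, set

$$L=\min\{1/\theta,\log D\},\quad M=2\lceil2e^{L/2}\rceil,\quad g=\lfloor D/M\rfloor,\quad n=mg,\quad u=\Big(\frac{L}{12n}\Big)^{1/(2-\beta)}.$$

Then $4e^{L/2}\le M\le6e^{L/2}\le D$. Hence $12g\ge De^{-L/2}\ge\sqrt D\ge L$, and $u\le1$.

Let $P(X=x_1)=u^\beta$, and let $Y=0$ at $x_0$. At $x_1$, let $P(Y=1\mid x_1)=(1\pm\gamma)/2$ with $\gamma=u^{1-\beta}/2$. The wrong classifier has excess risk $u/2$. Its loss difference has second moment $u^\beta\le2(u/2)^\beta$, so (2) holds. The two laws have

$$\chi^2=\frac{4u^\beta\gamma^2}{1-\gamma^2}\le\frac43u^{2-\beta}=\frac{L}{9n}.$$

Split the first $Mg$ batches of the period into $M$ slots of length $g$. Flip at the start of a uniformly chosen slot. Consider a batch in one of the first $M/2$ slots. The flip occurs in this slot with probability $1/M$, and later with probability at least $1/2$.

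Let $Q_1$ and $Q_0$ be the laws of the available observations in these two cases. They differ in at most $n$ independent pairs, so

$$\mathbb E_{Q_1}\frac{dQ_1}{dQ_0}\le(1+\chi^2)^n\le e^{L/9}\le M/4.$$

By Markov's inequality, the prediction at $x_1$ differs from the Bayes label with probability at least

$$\int\min\Big\{\frac{dQ_1}M,\frac{dQ_0}2\Big\}\ge\frac1MQ_1\Big(\frac{dQ_1}{dQ_0}\le\frac M2\Big)\ge\frac1{2M}.$$

Summing over the $Mg/2$ batches, the excess risk per period is at least

$$\frac{ug}8=\frac{n^\theta(L/12)^{1-\theta}}{8m}\ge\frac{(mD)^\theta e^{-\theta L/2}L^{1-\theta}}{96m}\ge\frac{m^{\theta-1}D^\theta L}{250}.$$

The last step uses $\theta L\le1$ and $L^{1/L}\le e^{1/e}$. Finally,

$$\Gamma=m^{\theta-1}\Lambda(D),\qquad \Lambda(D)\le1+\int_1^Dx^{\theta-1}dx\le2D^\theta L.$$

The cost per period is thus at least $\Gamma/500$. Choosing the harder of the two constructions proves (4). □

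### A.2 Proof of Theorem 5.2: gates, blocks, and delay

Put $N=mT$. For a policy $G$ and an index interval $I$, write

$$\mathcal E_I(G)=\sum_{i\in I,\ i<N}\mathbb E\int\Delta_{t(i)}(f)\,G_i(df).$$

Since $\xi_i$ is independent of $G_i$, this is the expected loss of $G$ on these indices minus that of the references.

**Lemma A.1** (Two guarantees for a gate). *Let $z_i=(1-\mu_i)x_i+\mu_iy_i$ be the loss of (3). On every initial part of the gate's run,*

$$\sum_i(z_i-x_i)\le\tau\pi, \tag{8}$$

$$\sum_i(z_i-y_i)\le\tau\log\frac2\pi+\frac1\tau\sum_i(1-\mu_i)(x_i-y_i)^2. \tag{9}$$

*Proof.* Put $g_i=(x_i-y_i)/\tau$, so $|g_i|\le1/8$. If $u_i>0$, then $0<\mu_i\le\min\{1,u_i\}$. Every $u$ between $u_i$ and $u_{i+1}$ therefore satisfies $u\ge\frac78u_i$ and $u\ge u_i-\frac18$. In particular, the state stays positive. Its final value obeys

$$\tau(u_{\rm end}-\pi)=\sum_i(x_i-z_i), \tag{10}$$

which gives (8).

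Let $\Phi(u)=\log(e^u-1)$. Then $\Phi'(u_i)=1/\mu_i$ and $\Phi''(u)=-e^{-u}/(1-e^{-u})^2$. Between $u_i$ and $u_{i+1}$, we have $e^{-u}\le e^{1/8}(1-\mu_i)$, and concavity gives $1-e^{-u}\ge\frac78\mu_i$. Since $(8/7)^2e^{1/8}<2$, Taylor's theorem yields

$$\Phi(u_{i+1})-\Phi(u_i)\ge g_i-(1-\mu_i)g_i^2.$$

Also $\Phi(u)\le u$ and $\Phi(\pi)\ge\pi-\log(2/\pi)$. Summing gives

$$u_{\rm end}-\pi\ge\sum_ig_i-\sum_i(1-\mu_i)g_i^2-\log(2/\pi).$$

Substitution into (10) proves (9). □

**Lemma A.2** (The fallback drops out). *Suppose a gate runs on an interval $I$ of length at most $n$, with $\tau\ge16Bn^\theta$. For every fallback policy, its output satisfies*

$$\mathcal E_I(G)\le\tfrac97\,\mathcal E_I(K)_++2\tau\log(2/\pi).$$

*Proof.* If $\beta=0$, the last term of (9) is at most $n/\tau\le\tau/256$, and the claim follows.

Let $\beta>0$ and $\nu=Bn^\theta$. Then $Bn^{1-\beta}\le\nu^{2-\beta}$. For $\Delta\ge0$, the weighted AM–GM inequality gives

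$$B\Delta^\beta\le(\nu^2/n)^{1-\beta}(\nu\Delta)^\beta\le\nu^2/n+\nu\Delta. \tag{11}$$

Let $\ell_i^*$ be the reference loss at $i$. By Jensen's inequality and $G_i\ge(1-\mu_i)F_i$,

$$\begin{aligned}(1-\mu_i)(x_i-y_i)^2&\le2(1-\mu_i)(x_i-\ell_i^*)^2+2(y_i-\ell_i^*)^2\\&\le2\int(\ell(f,\xi_i)-\ell_i^*)^2\,(G_i+K_i)(df).\end{aligned}$$

Take expectations in (9), and apply (2), (11), and $\nu\le\tau/16$:

$$\mathcal E_I(G)-\mathcal E_I(K)\le\tau\log\frac2\pi+\frac\tau{64}+\frac{\mathcal E_I(G)+\mathcal E_I(K)}8.$$

Rearranging proves the lemma. □

**Elementary sums.** The terms of $\Lambda$ decrease, so $\Lambda$ is subadditive and $n^\theta\le\Lambda(n)$. The terms with $2^{h-1}<i\le2^h$ sum to at least $2^{\theta h}/2$. Consequently,

$$\sum_{h:\,2^h\le n}2^{\theta h}\le2\Lambda(n),\qquad \sum_{h\ge0}2^{\theta h}\min\Big\{1,\frac n{2^h}\Big\}\le2\Lambda(n)+\frac{n^\theta}{1-2^{-1/2}}\le6\Lambda(n). \tag{12}$$

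Let segment $j$ occupy the indices $[s_{j-1},s_j)$, of length $n_j=mD_j$. Define

$$\Psi=\sum_j\sum_{n=1}^{n_j}\psi_j(n),\qquad \Sigma=\sum_j\Lambda(n_j).$$

**A suitable ladder.** Fix $a=\lceil\log_2B\rceil$. The indices below $2^a$ contribute at most $2B$ to the excess loss. In each epoch $k\ge a$ with $2^k<N$, select the ladder $(a,\vartheta)$ with the smallest grid value $\vartheta\ge\theta$. Since $(\vartheta-\theta)h\le1/2$ for $h\le k$,

$$16B\,2^{\theta h}\le\tau_h\le46B\,2^{\theta h}. \tag{13}$$

Let $\mathcal E_k$ be this ladder's excess loss on its epoch.

**Recursion over blocks.** Discard blocks that start at or after $N$. Call a level-$h$ block $v=[y,y+2^h)$ *clean* if its window $[y-2^h,y+2^h)$ lies in one segment, and *dirty* otherwise.

On a block that is clean in segment $j$, the challenger's age $i-(y-2^h)$ runs from $2^h$ to $2^{h+1}-1$. Lemma A.2 gives

$$\mathcal E_v(G^h)\le\frac97\sum_{n=2^h}^{2^{h+1}-1}\psi_j(n)+2\tau_h. \tag{14}$$

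On a dirty block with $h\ge1$ and halves $v',v''$, inequality (8) gives

$$\mathcal E_v(G^h)\le\mathcal E_{v'}(G^{h-1})+\mathcal E_{v''}(G^{h-1})+\tau_h. \tag{15}$$

A dirty level-0 block costs at most $1\le\tau_0$. Start from each whole epoch and apply (15) until a clean block or level 0 is reached. Call the clean blocks reached *terminal*.

**Counting terminal blocks.** Fix a segment $[s,s')$ and a length $L=2^h$. A terminal block of this length that is clean in this segment has start $y\in[s+L,s'-L]$. In particular, $2L\le s'-s$.

If the block is a whole epoch, then $s=0$ and $y=L$. Otherwise its parent starts at some $x\in\{y,y-L\}$ and is dirty, so $x-2L<s$ or $x+2L>s'$. In every case,

$$y\in[s+L,s+3L)\cup(s'-2L,s'-L].$$

Because $y$ is a multiple of $L$, there are at most three terminal blocks per segment and level, over all epochs together. By (12) and (13), the right sides of (14) sum to at most $\frac{27}7\Psi+12\cdot46B\,\Sigma$.

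**Counting dirty blocks.** A dirty block of length $L$ has $y-L<s_j<y+L$ for some $j\ge1$. It therefore lies in $[s_j-L,s_j+2L)$. The union of these intervals has length at most $3L+\sum_j\min\{n_j,3L\}$. Since $L\le N$, we have $\sum_j\min\{1,n_j/L\}\ge1$. The number of dirty blocks of length $L$ is thus at most

$$6\sum_j\min\{1,n_j/L\}.$$

By (12) and (13), their stakes total at most $36\cdot46B\,\Sigma$. All the charges are nonnegative, so

$$\sum_k(\mathcal E_k)_+\le\tfrac{27}7\Psi+48\cdot46B\,\Sigma. \tag{16}$$

**Unknown noise parameters.** Fix an epoch, and let $\tau_k$ be the selected ladder's top scale. By Lemma A.2, the outer gate that adds this ladder has excess loss at most

$$\tfrac97(\mathcal E_k)_++2\tau_k\log\big(2(a+1)^2\big).$$

By (8), each later gate adds at most its stake. All later gates have scale at most $\tau_k$. For a fixed value $a'$ and $k\ge1$, their scales belong to a geometric sequence with ratio $2^{k/(2k+2)}\ge2^{1/4}$. For $k=0$ there are only two ladders. The later stakes therefore total at most

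$$\frac{\tau_k}{1-2^{-1/4}}\sum_{a'\ge0}\frac1{(a'+1)^2}\le11\tau_k.$$

Moreover, $\sum_k\tau_k\le92B\Lambda(N)\le92B\,\Sigma$. Combining these bounds with (16) and $\frac97\cdot\frac{27}7<5$ gives

$$\mathcal E_{[0,N)}(G)\le5\Psi+C_B\Sigma,\qquad C_B=O\big(B\log(a+2)\big). \tag{17}$$

**Restoring the delay.** Let $\bar G_t$ be the average of $G_i$ over the indices of batch $t$. It is available before batch $t+\bar d$ and independent of that batch. For every predictor $f$,

$$R_{t+\bar d}(f)\le R_t(f)+\sum_{s=t}^{t+\bar d-1}\mathrm{TV}(P_s,P_{s+1}).$$

The first $\bar d$ batches cost at most $\bar d$, and risks are nonnegative. Hence

$$T\mathcal R_T\le\bar d+\bar d\sum_{t<T}\mathrm{TV}(P_t,P_{t+1})+\sum_{t=1}^T\mathbb E\int R_t(f)\,\bar G_t(df).$$

The last sum equals $T\mathcal R_T^*+\mathcal E_{[0,N)}(G)/m$. Inequality (17) now proves (5). □

**Proof of Corollary 5.3.** Let $\Delta$ be the excess risk of the worse classifier on a stationary segment. Apply Chernoff's method with parameter $\Delta^{1-\beta}/4$, using $e^x\le1+x+x^2$ for $|x|\le1$. Empirical risk minimization on $n$ labels selects this classifier with probability at most $\exp(-n\Delta^{2-\beta}/8)$. Multiplying by $\Delta$ and maximizing shows that $\psi(n)=(8/n)^{1/(2-\beta)}$ is a learning curve.

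There are at most $J+1$ segments, of total length $JD$. Since the terms of $\Lambda$ decrease,

$$\sum_j\Lambda(mD_j)\le(J+1)\Lambda(mD),\qquad \Lambda(mD)/m\le1+\Gamma.$$

The upper bound follows from (5). It matches (4) in order because $1\le\bar d\le D/2$. □

### A.3 Proof of Theorem 5.4: two regimes with one objective

**Construction.** Choose an integer $\kappa\ge\max\{2,1/\epsilon\}$ and put $\delta=1/\kappa$. Let $0<\zeta<1/(2\kappa+1)$ be sufficiently small, as specified below.

We define the regimes through the signed feature $V=(2Y-1)Z$. In both regimes, $|V|=1$ with probability $\delta$, and $|V|=j\zeta$ with probability $(1-\delta)/(2\kappa)$ for each $j=1,\dots,2\kappa$. The signs are as follows.

| Magnitude of $V$ | $j\zeta,\ j\le\kappa$ | $j\zeta,\ j>\kappa$ | $1$ |
|---|---|---|---|
| Regime I | $-$ | $+$ | $+$ with probability $p_{\rm I}$ |
| Regime II | $+$ | $-$ | $+$ with probability $p_{\rm II}$ |

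Draw $Y$ independently of $V$, with $P(Y=1)=1/2$ in regime I and $1/3$ in regime II. Set $Z=(2Y-1)V$. The regimes have the same support. They give different masses to $Z=\zeta$, and opposite deterministic labels to every $Z=\pm j\zeta$.

The function $\phi(w)=\mathbb E[|V|\tanh(w|V|/2)]$ is strictly increasing and common to both regimes. Set

$$A=\frac{\phi(-1)-\phi(-3)}{17.8}>0,\qquad b=\phi(-3)-.2A,$$

and choose $p_r$ so that $\mathbb E_rV=b$. As $\zeta\to0$, both values $p_r$ converge to

$$\frac12\Big(1-\tanh\tfrac32-\frac{\tanh\frac32-\tanh\frac12}{89}\Big)\in(.04,.05).$$

Thus $p_r\in(0,.1)$ for small $\zeta$. The source has $Z\sim N(0,A)$ and $P(Y=1\mid Z)=\sigma(2Z)$. It is well specified, with $w_0=2$.

**The optimized corrections.** The logistic loss equals $\log(2\cosh(wV/2))-wV/2$. In both regimes, the derivative of (6) is therefore

$$\tfrac12(\phi(w)-b)+\lambda A(w-2).$$

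It vanishes at $(\lambda,w)=(.02,-3)$ and at $(3,-1)$. By strict convexity, the candidates are exactly $(w_0,w_1,w_2)=(2,-3,-1)$ in both regimes.

**Bayes risk and linear heads.** Given $Z=1$ or $Z=-1$, the odds of $V=1$ against $V=-1$ are at most $2p_r/(1-p_r)\le2/9$. The Bayes rule thus errs exactly when $V=1$, and its risk is $\delta p_r\le\epsilon$. At every support point, the Bayes label has conditional probability at least $3/4$. Every classifier consequently satisfies $P(f\ne f^*)\le2\Delta(f)$. This is (2) with $(B,\beta)=(2,1)$.

A head with $w\ne0$ errs whenever $wV<0$, which has probability at least $(1-\delta)/2$. The head $w=0$ always predicts 1 and has error at least $1/2$. This proves the claim about linear heads.

**Bayes-optimal pools.** Twice the pooled probability, minus one, is the odd function

$$F_q(z)=q_0\tanh z-q_1\tanh(3z/2)-q_2\tanh(z/2).$$

The pool is correct if $F_q(V)>0$ and wrong if $F_q(V)<0$. For $z>0$, put $x=x(z)=\tanh^2(z/2)$. The double- and triple-angle formulas give

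$$F_q(z)=\frac{\sqrt x\;Q_q(x)}{(1+x)(1+3x)},$$

$$Q_q(x)=2q_0(1+3x)-q_1(3+x)(1+x)-q_2(1+x)(1+3x).$$

Evaluation at $x=-1$ and $x=-1/3$ shows that the three polynomials are linearly independent. Hence $q\mapsto Q_q$ is a linear isomorphism from $\mathbb R^3$ onto the polynomials of degree at most two. Expansion gives

$$Q_{(.4,\,.1,\,.5)}(x)=-1.6x^2.$$

Every such polynomial close enough to $-1.6x^2$ therefore comes from strictly positive weights. Normalizing those weights does not change any sign.

Let $\alpha=x((\kappa+\frac12)\zeta)$ and $\alpha'=x((2\kappa+1)\zeta)$. For small $\zeta$, we obtain pools $q^{\rm I}$ and $q^{\rm II}$ from the polynomials

$$-1.6(x-\alpha)(x-\alpha')\qquad\text{and}\qquad-1.6x(x-\alpha).$$

On the three columns of the table, their signs are $(-,+,-)$ and $(+,-,-)$. In regime $r$, pool $q^r$ thus errs exactly when $V=1$. It is Bayes optimal, which proves part 1. Fix $\zeta$ from now on.

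**Every fixed pool.** For $q$ in the simplex, $Q_q$ is nonzero and has at most two roots. The third smallest of the numbers $|F_q(j\zeta)|$, $1\le j\le2\kappa$, is therefore positive. It is continuous in $q$, so compactness bounds it away from zero.

Moving each of $w_1,w_2$ by at most $\rho$ changes $F_q$ by at most $\rho/2$ on $[-1,1]$. We can thus choose $\rho>0$ such that every such perturbation has two properties:

- The pools $q^{\rm I}$ and $q^{\rm II}$ keep all their predictions on the support.
- Every pool $q$ keeps its strict signs at the $2\kappa-2$ magnitudes $j\zeta$ with the largest $|F_q(j\zeta)|$.

Call heads within $\rho$ of $(w_1,w_2)$ *accurate*. Each retained magnitude is misclassified in exactly one regime. For all accurate heads, the risk of $q$ in regime $r$ is therefore at least a number $e_r(q)$ that does not depend on the heads, where

$$\frac{e_{\rm I}(q)+e_{\rm II}(q)}2=\frac{(2\kappa-2)(1-\delta)}{4\kappa}=\frac{(1-\delta)^2}2\ge\frac12-\epsilon. \tag{18}$$

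This completes part 2.

**Learning from shared labels.** Fit the corrections to $n$ consecutive labels, which may come from both regimes. At $w_k$, the derivative of the corresponding empirical objective is an average of independent, centered variables, each with range at most 2. The objective is at least $.02A$-strongly convex. Hoeffding's inequality gives

$$P(\text{the heads are not accurate})\le4\exp\big(-n(.02A\rho)^2/2\big). \tag{19}$$

The regimes have equal long-run frequency. Thus (18) and (19) prove the claim for fixed pools of learned candidates.

Now consider $f_{s,i}$ with $s,i$ in one segment, and put $n=i-s$. Its heads use the latest $\min\{W,i\}\ge\min\{W,n\}$ labels before index $i$. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$ the Bayes label has a strict majority at each of the $4\kappa+2$ support points among $\xi_s,\dots,\xi_{i-1}$. On this event, the Bayes rule is the unique empirical minimizer among all labelings of the support. If the heads are also accurate, some pool realizes it, and the allocator returns it.

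A union bound, which needs no independence between these two events, gives the learning curve

$$\psi(n)=C(e^{-cn}+e^{-cW}).$$

Apply Theorem 5.2 with Bayes references and $(B,\beta)=(2,1)$. Since $\Lambda(mD)\le1+\log(mD)$, we obtain (7).

**Optimality of $1/2$.** For any two regimes, let $u_r$ be the infimum of the risk over pools in regime $r$. A stationary router has average risk $U\ge(u_{\rm I}+u_{\rm II})/2\ge\min_ru_r$. Using a nearly best pool for the easier regime in both regimes gives

$$R^*_{\rm fixed}\le\frac{\min_ru_r+1}2\le U+\frac12.\qquad\square$$

### A.4 Proof of Corollary 5.5: the original construction

We use three facts established in Appendix A.2 of Anonymous (2026). No other result in this paper depends on them.

- Each regime is supported on ten labeled points.
- In the first regime, some pool of the three population candidates classifies all ten correctly, with no pooled probability equal to $1/2$.
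- In the second regime, the source has risk $.35$.

Take that pool and the source as the references. Then $\mathcal R_T^*\to.175$.

Consider $n$ labels from one regime. Strong convexity and coordinatewise Hoeffding bounds, as in (19), show that the fitted heads preserve all predictions of the reference pool with probability at least $1-Ce^{-cn}$. On this event, the empirically best pool has excess risk at most $2\,\mathrm{TV}(\widehat P_n,P)$, where $\widehat P_n$ is the empirical law. By Cauchy–Schwarz, this quantity has expectation at most $\sqrt{10/n}$.

Hence $\psi(n)=C/\sqrt n$ is a learning curve on every segment. Theorem 5.2 with $(B,\beta)=(1,0)$ and $\Lambda(mD)\le2\sqrt{mD}$ proves the corollary. □
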